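\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\U}{\mathcal U}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Learning dependence from count data]{Tower-type sample complexity of learning dependence from count data with excess zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fractional binomial model attributes the excess zeros of a count to dependence among the $N$ Bernoulli trials being counted, and it assumes that this dependence follows an exact power law. We determine how well the dependence can be learned from $n$ independent counts of bounded mean when the power law holds only up to a small relative error. The dependence is identifiable for every $N$, and it can be estimated at a polynomial rate while $N$ is below a multiple of $\log n/\log\log n$. Once $N$ exceeds a power of $\log n$, the minimax risk for the variances of the partial sums is $\exp(-\Theta(\log^* n))$, where $\log^*$ is the iterated logarithm. Thus the sample size needed for accuracy $\varepsilon$ is a tower of exponentials whose height is of order $\log(1/\varepsilon)$. If the covariance is known to decrease with the lag, a single exponential is necessary and sufficient. The same results hold around the zero-inflated binomial model.
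\end{abstract}
\maketitle

\section{Introduction}
Counts recorded in medicine, agriculture and economics often contain more zeros than a binomial or Poisson distribution allows. The usual remedy is to mix such a distribution with a point mass at zero \cite{Hal,Lam}. Lee and Breece \cite{LB} proposed instead to explain the zeros by dependence. In their fractional binomial (FB) regression model, the response is the sum of $N$ trials from the generalized Bernoulli process (GBP) of \cite{Lee}, whose covariance decays as a power of the lag. Renewal count models \cite{BK,McS,Win} use the same idea in continuous time.

In all these models only the totals are observed, and the fitted parameters describe dependence between events that were never seen. Lee and Breece proved that their three parameters are identifiable and consistently estimated. They also reported unstable estimates, and suggested minimum distance methods as a direction for future work. This leaves a basic question: how much do the counts themselves say about the dependence, and how much is supplied by the assumed formula?

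In this work, we answer the question for counts of bounded mean. We let the probability of a success $j$ trials after a success differ from its FB value by a fixed, arbitrarily small percentage. The target is the curve $t\mapsto\operatorname{Var}(B_t)$, where $B_t$ is the sum of the first $t$ trials. This is the curve whose growth defines the Hurst index. The enlarged model is identifiable, and a minimum distance estimator is consistent uniformly in $N$. However, the best possible error is
\[
\exp\{-\Theta(\log^* n)\},
\]
where $\log^*n$ is the number of times the logarithm must be applied to $n$ to bring it to $1$ or below. In other words, each further exponentiation of the sample size gains, on average, only a constant factor in accuracy. We also locate the difficulty. It disappears when $N$ is small, it increases by one logarithm at a time as $t$ approaches $N$, and it is reduced to a single logarithm by the monotonicity of the covariance that the FB model has.

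The closest earlier work that we know concerns exact data. Ugrin-\v Sparac \cite{Ugr} studied whether the uniform distribution is determined by the renewal count that it generates. Recovery of a convolution kernel from a full spectrum, and its stability, are treated in \cite{But} and the references there. For sampled data, logarithmic rates are familiar from deconvolution \cite{Fan} and Poisson mixtures \cite{Hen}. Towers of exponentials are known to be necessary in Szemer\'edi's regularity lemma \cite{Gow}, and towers of logarithmic height in Roth's theorem with popular differences \cite{FPZ}. We do not know an earlier estimation problem with a minimax rate of this type. Our upper bound borrows from Simon \cite{Sim} the idea of reading local agreement from the exponential closeness of Laplace transforms. Our lower bound uses moment matching \cite{WY}, together with the biorthogonal functions introduced for the control of the heat equation \cite{FR,Sei}.

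Section 2 reviews the GBP. Section 3 defines the enlarged model and states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses the scope of the results.

\section{Generalized Bernoulli processes}
Consider binary variables $\xi_1,\dots,\xi_N$ such that, for a number $p$ and a sequence $u(1),\dots,u(N-1)$,
\begin{equation}\label{gbp}
P(\xi_{i_0}=1,\dots,\xi_{i_k}=1)=p\prod_{j=1}^k u(i_j-i_{j-1}),\qquad k\ge0,\quad i_0<\dots<i_k .
\end{equation}
These probabilities determine the joint distribution by inclusion-exclusion, and $\operatorname{Cov}(\xi_i,\xi_{i+j})=p(u(j)-p)$. The GBP is the case
\[
u_0(j)=p+cj^{2H-2}.
\]
By \cite{Lee}, it exists when $p,H\in(0,1)$, $0\le c<1-p$ and $(p+c)^2<p+c2^{2H-2}$. With $B_t=\xi_1+\dots+\xi_t$, the FB distribution is the law of $B_N$. For $H=1$ and $p+c\le1$, the same formula gives the zero-inflated binomial distribution with success probability $p+c$ and a structural zero of probability $c/(p+c)$.

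We set $u(j)=0$ outside $1\le j<N$, and identify a sequence $u$ with the measure that has mass $u(j)$ at $j/N$. We write $u[0,x]=\sum_{j\le xN}u(j)$, and $u^{*k}$ for the $k$th convolution power. A hat on a measure or function denotes its Laplace transform, so that $\hat u(z)=\sum_ju(j)e^{-zj/N}$. Summing \eqref{gbp} over the indices gives
\begin{equation}\label{mom}
E\binom{B_N}{k+1}=Np\,m_k(u),\qquad m_k(u)=\sum_j(1-j/N)_+\,u^{*k}(j),
\end{equation}
and
\begin{equation}\label{var}
V_u(t):=\operatorname{Var}(B_t)=tp(1-tp)+2p\sum_j(t-j)_+\,u(j).
\end{equation}

\section{Nonparametric fractional binomial model}
We keep the mean of the count fixed as $N$ varies, as in the Poisson approximation, and we scale $c$ so that the overdispersion stays of order one.

\begin{assumption}\label{A}
{\it i)} $H\in(1/2,1]$ and $p_0,c_0>0$ are fixed. With $\alpha=2H-1$, the parameters of $u_0$ are $p=p_0/N$ and $c=c_0N^{-\alpha}$.\\
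{\it ii)} For a fixed $b\in(0,1/2]$, the unknown sequence $u$ lies in
\[
\U_N=\{u:\ |u(j)-u_0(j)|\le b\,u_0(j),\ 1\le j<N\}.
\]
\end{assumption}

The letter $C$ denotes a large constant that depends only on $H,p_0,c_0,b$ and may change from line to line. The symbol $\asymp$ means equality up to such factors. Every $u\in\U_N$ satisfies $u(j)\asymp N^{-\alpha}j^{\alpha-1}$. Hence, for intervals $I$, for $1\le\lambda\le N$, and for $x\ge0$ and $k\ge1$,
\begin{equation}\label{basic}
u(I)\le C(|I|+1/N)^\alpha,\qquad \hat u(\lambda)\asymp\lambda^{-\alpha},\qquad u^{*k}[0,x]\le (Cx/k)^{\alpha k}.
\end{equation}
The last bound comes from convolving the inequality $u[0,x]\le Cx^\alpha$, which gives $C^kx^{\alpha k}/\Gamma(1+\alpha k)$. If $u$ is nonincreasing, summation by parts over $j>N/|s|$ also gives
\begin{equation}\label{decay}
|\hat u(\sigma+is)|\le C(1+|s|)^{-\alpha},\qquad \sigma\ge0,\quad |s|\le\pi N.
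\end{equation}

\begin{lemma}\label{exist}
There are $b_0>0$ and $N_0$, depending on $H,p_0,c_0$, such that for $b\le b_0$ and $N\ge N_0$ every $u\in\U_N$ defines a probability distribution through \eqref{gbp}.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $b$. Put
\[
f=\sum_{k\ge1}(-1)^{k-1}u^{*k},\quad r(t)=\sum_{k\ge0}(-1)^ku^{*k}[0,t/N],\quad \pi_0=1-p_0\sum_{k\ge0}(-1)^km_k(u).
\]
Inclusion-exclusion gives the weight $\pi_0$ to the configuration with no ones. It gives the weight $p\,r(i_0-1)\,r(N-i_k)\prod_jf(i_j-i_{j-1})$ to the configuration with ones exactly at $i_0<\dots<i_k$. We show that all these factors are positive.

For $u=u_0$, each of $f(j)/u_0(j)$, $r(t)$ and $\pi_0$ is the probability that a stretch of trials contains no ones, given ones at two, one or none of its ends. For large $N$ the process with parameters $(2p,H,2c)$ exists. Deleting each of its ones independently with probability $1/2$ produces the process with parameters $(p,H,c)$. Before deletion, the conditional expected number of ones in the stretch is at most $2u_0^{*2}(j)/u_0(j)$, $2u_0[0,1]$ and $2p_0$, respectively. These numbers are bounded, so by Jensen's inequality the three probabilities are at least $1/C$.

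For general $u$, we have $|u^{*k}-u_0^{*k}|\le b2^ku_0^{*k}$. Also $u_0^{*k}(j)\le k^2u_0(j)\,u_0^{*(k-1)}[0,1]$ for $j<N$, because one of $k$ integers with sum $j$ is at least $j/k$. By \eqref{basic}, the quantities $f(j)/u_0(j)$, $r(t)$ and $\pi_0$ therefore change by at most $Cb$.
\end{proof}

From now on $b\le b_0$ and $N\ge N_0$. We observe independent copies $Y_1,\dots,Y_n$ of $B_N$, and everything except $u$ is known. For $0\le y<1$, define the minimax risk
\[
R(n,N;y)=\inf_{\widetilde V}\ \sup_{u\in\U_N}E\max_{t\le(1-y)N}|\widetilde V(t)-V_u(t)|,\qquad R(n,N)=R(n,N;0),
\]
where the infimum is over all estimators. Let $R^\downarrow(n,N)$ be the analogue of $R(n,N)$ with the supremum restricted to nonincreasing $u$. Write $\log^{(j)}$ for the $j$-fold iterate of the logarithm, and $\log^*n=\min\{j:\log^{(j)}n\le1\}$. Our main result is the following.

\begin{theorem}\label{main}
Under Assumption \ref{A}, there is a constant $C$ such that for all large $n$ and all $N\ge(\log n)^C$,
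\[
\exp(-C\log^*n)\le R(n,N)\le\exp(-C^{-1}\log^*n).
\]
The upper bound holds for every $N\ge N_0$.
\end{theorem}

Since the risk is nonincreasing in $n$, the theorem can be restated in terms of sample size.

\begin{corollary}
Let $n(\varepsilon)$ be the smallest $n$ with $\sup_NR(n,N)\le\varepsilon$. As $\varepsilon\to0$,
\[
\log^*n(\varepsilon)\asymp\log(1/\varepsilon).
\]
\end{corollary}

The next theorem describes the roles of the number of trials, of monotonicity and of the lag.

\begin{theorem}\label{second}
Under Assumption \ref{A}, there is a constant $C$ with the following properties.

{\it i)} For all $n$ and $N$, the distribution of $B_N$ determines $u$, and $R(n,N)\le(CN)^{CN}n^{-1/2}$.

{\it ii)} For all large $n$ and all $N\ge(\log n)^C$,
\[
C^{-1}(\log n)^{-3}\le R^\downarrow(n,N)\le C(\log n)^{-\alpha/16}.
\]

{\it iii)} For each fixed $y\in(0,1/C)$, there are integers $i,j\asymp\log(1/y)$ such that, for all large $n$ and all $N\ge(\log n)^C$,
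\[
1/\log^{(i)}n\le R(n,N;y)\le1/\log^{(j)}n .
\]
\end{theorem}

\section{Minimum distance estimation}
By \eqref{mom}, an unbiased estimator of $m_k(u)$ is
\[
\widetilde m_k=\frac1{np_0}\sum_{i=1}^n\binom{Y_i}{k+1}.
\]
We choose $\tilde u$ in the compact set $\U_N$ to minimize a distance between the sequences $(m_k(\tilde u))$ and $(\widetilde m_k)$, and we set $\widetilde V=V_{\tilde u}$. For $u,v\in\U_N$, write $D=v-u$ and $u_\tau=u+\tau D$, $0\le\tau\le1$. By \eqref{var},
\begin{equation}\label{loss}
|V_v(t)-V_u(t)|\le2p_0\max_{x\le t/N}|D[0,x]|.
\end{equation}

\subsection{A small number of trials}
The identifiability argument in \cite{LB} uses the probability of the largest count. We continue downward from there.

\begin{proof}[Proof of Theorem \ref{second} i)]
Let $k=N-j$ with $1\le j<N$. The derivative
\[
\frac{\partial m_k}{\partial u(i)}=k\sum_{r\ge0}\frac{(j+1-i-r)_+}{N}\,u^{*(k-1)}(k-1+r)
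\]
vanishes for $i>j$. For $i=j$ it equals $ku(1)^{k-1}/N\ge(CN)^{-N}$. For $r<j$, there are at most $N^r$ ways to write $k-1+r$ as an ordered sum of $k-1$ positive integers, and at most $r$ of the summands exceed $1$. Hence $u^{*(k-1)}(k-1+r)\le u(1)^{k-1}(CN)^r$. So for $i<j$ the derivative is at most $(CN)^{2(j-i)}$ times its value at $i=j$. Integrating along $u_\tau$ gives
\[
|D(j)|\le(CN)^N\max_k|m_k(v)-m_k(u)|+\sum_{i<j}(CN)^{2(j-i)}|D(i)|.
\]
By induction, $\sum_j|D(j)|\le(CN)^{CN}\max_k|m_k(v)-m_k(u)|$, which proves identifiability. Let $\tilde u$ minimize $\max_{1\le k<N}|m_k(\cdot)-\widetilde m_k|$. Each $\widetilde m_k$ has standard deviation at most $C2^Nn^{-1/2}$, so the risk bound follows from \eqref{loss}.
\end{proof}

\subsection{Bounds that are uniform in the number of trials}
We first locate the solutions of $\hat u(z)=\hat u(\lambda)$.

\begin{lemma}\label{zeros}
There are constants $\gamma\in(0,1/2)$ and $\lambda_*\ge4$ with the following property. Let $u\in\U_N$, $\lambda_*\le\lambda\le N$ and $\sigma=(1-\gamma)\lambda$. The only zero of $\hat u(z)-\hat u(\lambda)$ with $\Re z\ge\sigma$ and $|\Im z|\le\pi N$ is the simple zero $z=\lambda$, and
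\[
|\hat u(z)-\hat u(\lambda)|\ge1/(C\lambda)\qquad\text{for }\Re z=\sigma .
\]
If $u$ is nonincreasing, the same is true with $\sigma=1$.
\end{lemma}
\begin{proof}
Put $q=\hat u(\lambda)$. Let $X$ take the value $\lambda j/N$ with probability $u(j)e^{-\lambda j/N}/q$. For $z=\lambda(1+\zeta)$,
\[
1-\hat u(z)/q=G(\zeta):=1-Ee^{-\zeta X}.
\]
By \eqref{basic}, $Ee^{3X/4}\le C$. Each index $j\le m:=\lfloor2N/\lambda\rfloor$ has probability at least $1/(Cm)$, and so $EX\ge1/C$. Taylor's formula gives a constant $r>0$ such that $|G(\zeta)|\ge|\zeta|/C$ for $|\zeta|\le2r$. For $\Re\zeta\ge0$ and $|\zeta|\ge r$, with $|\Im z|\le\pi N$,
\[
\Re G(\zeta)\ge\tfrac12\max\{E(1-e^{-X\Re\zeta}),\ E(1-\cos(X\Im\zeta))\}\ge1/C.
\]
Here we used the elementary inequality
\begin{equation}\label{cos}
\frac1m\sum_{j=1}^m(1-\cos j\theta)\ge C^{-1}\min(1,m^2\theta^2),\qquad|\theta|\le\pi .
\end{equation}
Since $|G'|\le C$ for $\Re\zeta\ge-1/2$, we obtain $|G(\zeta)|\ge\min(1,|\zeta|)/C$ for $\Re\zeta\ge-\gamma$ if $\gamma$ is small. As $q\ge1/(C\lambda)$, the first assertion follows.

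Now let $u$ be nonincreasing. By symmetry, consider $z=\sigma+is$ with $\sigma\ge1$ and $\theta=s/N\in(0,\pi]$. With $a_j=u(j)e^{-\sigma j/N}$, summation by parts gives
\[
\Im\{e^{i\theta/2}(q-\hat u(z))\}=q\sin\frac\theta2+\sum_{j=1}^{N-1}(a_j-a_{j+1})\frac{1-\cos j\theta}{2\sin(\theta/2)}>0 .
\]
So there are no nonreal zeros. For $\sigma=1$ we have $a_j-a_{j+1}\ge1/(CN^2)$, and by \eqref{cos} the right side is at least $1/(Cs)$ when $s\ge1$. This gives the required bound for $1\le s\le C\lambda$. For larger $s$, \eqref{decay} gives $|\hat u(z)|\le q/2$. For $0\le s\le1$, we have $\Re\hat u(z)\ge\hat u(1)\cos1\ge2q$ if $\lambda_*$ is large.
\end{proof}

The next lemma converts smallness of a Laplace transform on a finite interval into smallness of a distribution function.

\begin{lemma}\label{laplace}
Let $K\ge2$ and $x_1\in[0,1]$. Let $D$ be a real measure on $[0,1]$ such that $|D|(I)\le C(|I|+1/K)^\alpha$ for all intervals $I$, and $|\hat D(\lambda)|\le CK^3e^{-x_1\lambda}$ for $0\le\lambda\le K$. Then $|D[0,x]|\le CK^{-\alpha/8}$ for all $x\le x_1$.
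\end{lemma}
\begin{proof}
Consider $\Phi(z)=e^{x_1z}\hat D(z)$ on the quarter disc $|z|<K$, $0<\arg z<\pi/2$. It is bounded by $CK^3$ on the two radii and by $Ce^K$ on the arc. Mapping the region to a half disc by $z\mapsto z^2$ shows that the harmonic measure of the arc at $z$ is at most $C|z|^2/K^2$. By the two-constants theorem and symmetry, $|\Phi(z)|\le CK^3$ whenever $\Re z\ge0$ and $|z|^2\le2K$.

Let $h=K^{-1/4}$, and let $Z$ be standard normal. Then
\[
E\,D(-\infty,x+hZ]=\frac1{2\pi i}\int_{\Re z=1/h}\hat D(z)\,e^{xz+h^2z^2/2}\,\frac{dz}z .
\]
Suppose that $x\le x_1-K^{-1/8}$. The part $|\Im z|\le K^{1/2}$ contributes at most $CK^4\exp(-K^{1/8})$. The rest contributes at most $C\exp(K^{1/4}-K^{1/2}/2)$, because $|\hat D|\le C$. The left side differs from $D[0,x]$ by at most $Ch^\alpha$. Finally, the interval $[x_1-K^{-1/8},x_1]$ has $|D|$-measure at most $CK^{-\alpha/8}$.
\end{proof}

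Fix $C_0\ge1$ such that $1/\hat u(\lambda)\le C_0\lambda^\alpha$ in \eqref{basic}, and define
\[
d_K(u,v)=\sum_{k\ge1}(C_0K^\alpha)^k\,|m_k(u)-m_k(v)|.
\]
We now show that agreement of $u$ and $v$ extends over a fixed fraction of the remaining lags, at the price of one logarithm in accuracy.

\begin{lemma}\label{step}
Let $u,v\in\U_N$, $2\le K\le N$ and $d_K(u,v)\le1$. Suppose that $|D[0,x]|\le e^{-2K}$ for all $x\le x_0$, where $0\le x_0<1$. Then
\[
|D[0,x]|\le CK^{-\alpha/8}\qquad\text{for all }x\le x_1:=1-(1-\gamma)(1-x_0).
\]
If $u$ and $v$ are nonincreasing, the conclusion holds with $x_1=1$.
\end{lemma}
\begin{proof}
By Lemma \ref{laplace}, it suffices to prove $|\hat D(\lambda)|\le CK^3e^{-x_1\lambda}$ for $0\le\lambda\le K$. This is clear for bounded $\lambda$, so let $\lambda$ be large. Put $q=\max\{\hat u(\lambda),\hat v(\lambda)\}$, and define $\lambda_\tau$ by $\hat u_\tau(\lambda_\tau)=q$. Then $\lambda_*\le\lambda/C\le\lambda_\tau\le\lambda$, and one of $\lambda_0,\lambda_1$ equals $\lambda$.

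Let $\kappa(z)=(2N\sinh(z/2N))^{-2}=N^{-2}\sum_{j\ge1}je^{-zj/N}$. For $\sigma>0$, write $\int_{(\sigma)}$ for the integral from $\sigma-i\pi N$ to $\sigma+i\pi N$. On this segment $|\kappa(z)|\le C|z|^{-2}$. Fourier inversion gives
\[
m_k(u)=\frac1{2\pi i}\int_{(\sigma)}\kappa(z)e^z\hat u(z)^k\,dz .
\]
For $\sigma>\lambda$, it follows that
\[
\frac d{d\tau}\sum_{k\ge1}\frac{m_k(u_\tau)}{kq^k}=\frac1{2\pi i}\int_{(\sigma)}\frac{\kappa(z)e^z\hat D(z)}{q-\hat u_\tau(z)}\,dz .
\]
Move the segment to $\sigma=(1-\gamma)\lambda_\tau$. The horizontal sides cancel by periodicity. By Lemma \ref{zeros}, the only pole crossed is $\lambda_\tau$. Differentiating $\hat u_\tau(\lambda_\tau)=q$ shows that its residue is $\kappa(\lambda_\tau)e^{\lambda_\tau}\,d\lambda_\tau/d\tau$.

To bound the new integral, split $D$ into its parts on $[0,x_0]$ and on $(x_0,1]$. Integration by parts bounds the transform of the first part by $\min\{C,e^{-2K}(1+|z|)\}\le Ce^{-K}|z|^{1/2}$. The transform of the second part is at most $Ce^{-\sigma x_0}$. The new integral is therefore at most
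\[
C\lambda\,(e^{\sigma-K}+e^{(1-x_0)\sigma})\le C\lambda e^{(1-x_1)\lambda}.
\]
In the nonincreasing case we move the segment to $\sigma=1$ instead, and get the same bound with $x_1=1$. Integrating over $\tau$, and using $d_K(u,v)\le1$, we obtain
\[
\Big|\int_{\lambda_0}^{\lambda_1}\kappa(s)e^s\,ds\Big|\le1+C\lambda e^{(1-x_1)\lambda}.
\]
The left side is at least $C^{-1}\lambda^{-2}e^\lambda\min(1,|\lambda_1-\lambda_0|)$. Also, $\hat u(\lambda_0)=\hat v(\lambda_1)$ implies $|\hat D(\lambda)|\le C\min(1,|\lambda_1-\lambda_0|)$. The required bound follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main} and Theorem \ref{second} ii), iii)]
By \eqref{mom} and \eqref{basic}, $E(1+s)^{Y_1}\le\exp(Cs^{1/\alpha})$ for $s\ge1$. Put $S=C_0K^\alpha$. Since $(2S)^{k+1}\binom{Y_1}{k+1}\le(1+2S)^{Y_1}$,
\[
E\sum_{k\ge1}S^k|\widetilde m_k-m_k(u)|\le Cn^{-1/2}\{E(1+2S)^{2Y_1}\}^{1/2}\le n^{-1/2}e^{CK^2}.
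\]
Take $K$ to be a small constant multiple of $\sqrt{\log n}$, so that this is at most $n^{-1/4}$. If $N<K$, Theorem \ref{second} i) already gives $R(n,N)\le n^{-1/4}$ for large $n$. So assume $N\ge K$.

Let $\tilde u$ minimize $\sum_{k\ge1}S^k|\widetilde m_k-m_k(\cdot)|$ over $\U_N$, or over its nonincreasing members in the case of $R^\downarrow$. With probability at least $1-2n^{-1/4}$ we have $d_K(u,\tilde u)\le1$. The loss is bounded, so it suffices to work on this event. Put $D=\tilde u-u$. In the nonincreasing case, Lemma \ref{step} with $x_0=0$ and \eqref{loss} prove the upper bound in ii).

In general, let $K_1=K$ and $K_{i+1}=(\alpha/32)\log K_i$. As long as $K_i$ exceeds a large constant, $CK_i^{-\alpha/8}\le e^{-2K_{i+1}}$. We can therefore apply Lemma \ref{step} repeatedly, starting from $x_0=0$. Moreover $K_i\ge\log^{(2i)}n$ as long as the latter exceeds a large constant. For such $i$,
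\begin{equation}\label{iter}
|D[0,x]|\le C(\log^{(2i)}n)^{-\alpha/8}\qquad\text{for }x\le1-(1-\gamma)^i .
\end{equation}
Taking the first $i$ with $(1-\gamma)^i\le y$ proves the upper bound in iii), with $j=2i+1$.

Finally, take $i=\lfloor(\log^*n)/4\rfloor$. Then $\log^{(2i)}n\ge e^i$ for large $n$. By \eqref{basic}, the lags not covered by \eqref{iter} have $|D|$-measure at most $C((1-\gamma)^i+1/K)^\alpha$. Hence $\max_x|D[0,x]|\le Ce^{-i/C}$, which proves the upper bound in Theorem \ref{main}.
\end{proof}

\section{Lower bounds}
A sample of size $n$ cannot distinguish two sequences whose moments $m_k$ agree up to order $\log n$. We construct such a pair in two stages. First we add small oscillations to $u_0$, concentrated at short lags. An oscillation of matching frequency at a long lag then changes one chosen moment, and has almost no effect on the others up to a far larger order. Moments beyond that order are corrected at lags that are a constant factor further from $N$. Each such step exponentiates the number of matched moments.

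\subsection{Biorthogonal functions}
For $k\ge1$, let
\[
\ell_k(x)=k(4\pi)^{-1/2}x^{-3/2}e^{-k^2/(4x)},\qquad x>0,
\]
be the L\'evy density. Then $\hat\ell_k(z)=e^{-k\sqrt z}$, so $\ell_k=\ell_1^{*k}$. The following lemma is a version of the construction in \cite{FR,Sei}. We give a proof because we need bounds on all derivatives.

\begin{lemma}\label{bi}
Let $k\ge1$ be an integer and $k\le\tau\le2k$. There is a smooth function $h$, supported in $[\tau/2,\tau]$, such that $\int h\ell_m\,dx=1_{\{m=k\}}$ for all integers $m\ge1$, and
\[
\|h^{(l)}\|_\infty\le C^{k+l}\,l!^2\quad(l\ge0),\qquad|\hat h(is)|\le C^ke^{-\sqrt{|s|}/C}\quad(s\in\mathbb R).
\]
\end{lemma}
\begin{proof}
Put $h(x)=\sqrt{\pi/(4x)}\,G(1/(4x))$, where $G$ is supported in $[s_0,s_1]=[1/(4\tau),1/(2\tau)]$. A change of variables gives $\int h\ell_m\,dx=m\hat G(m^2)$. Let
\[
\psi(s)=\exp\Big(-\frac{60}{s-s_0}-\frac{60}{s_1-s}\Big)\quad\text{on }(s_0,s_1),\qquad\psi=0\quad\text{elsewhere}.
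\]
If $d$ is the distance from $s$ to the nearer endpoint, Cauchy's estimate on the disc of radius $d/2$ gives $|\psi^{(l)}(s)|\le l!(2/d)^le^{-40/d}\le20^{-l}l!^2$. Integrating over the middle third of the interval gives $\hat\psi(k^2)\ge C^{-k}$.

Let $P(z)=\prod_{m\ge1,\,m\ne k}(1-z/m^2)=\sum_ia_iz^i$. The product formulas for $\sin$ and $\sinh$ show that $|P(k^2)|=1/2$ and $|a_i|\le\pi^{2i}/(2i+1)!$. Define
\[
G=\frac1{kP(k^2)\hat\psi(k^2)}\sum_{i\ge0}a_i\psi^{(i)} .
\]
We have $(i+l)!^2\le4^{i+l}i!^2l!^2$ and $4^ii!^2\le(2i+1)!$. So the series converges with all its derivatives, and $\|G^{(l)}\|_\infty\le C^kl!^2$. Its Laplace transform is a multiple of $P\hat\psi$, and $m\hat G(m^2)=1_{\{m=k\}}$.

Since $x\ge1/2$ on the support of $h$, the Fa\`a di Bruno and Leibniz formulas give the bounds on $h^{(l)}$. The bound on $\hat h$ follows by integrating by parts $l$ times and optimizing over $l$.
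\end{proof}

\subsection{Matching the moments}
Changes at lags beyond $N/2$ act linearly on the moments. Let $w$ be a real smooth function supported in $[2/N,1/4]$, and let $\epsilon>0$. Define $v=u+D$ by
\begin{equation}\label{D}
D(N-t)=\epsilon N\Big\{w\Big(\frac{t+1}N\Big)-2w\Big(\frac tN\Big)+w\Big(\frac{t-1}N\Big)\Big\}.
\end{equation}
Then $|D(j)|\le\epsilon\|w''\|_\infty/N$, and $\sum_j(t-j)_+D(j)=\epsilon Nw(1-t/N)$ for integers $t$. Since $D*D$ is supported beyond $N$, \eqref{mom} and \eqref{var} give
\begin{equation}\label{effect}
\begin{aligned}
m_{k+1}(v)-m_{k+1}(u)&=(k+1)\,\epsilon\int w\,du^{*k},\\
V_v(t)-V_u(t)&=2p_0\,\epsilon\,w(1-t/N).
\end{aligned}
\end{equation}
The integral vanishes for $k=0$. So we need a function $w$ that is orthogonal to many convolution powers of $u$.

\begin{proposition}\label{match}
Let $A=40/\alpha$. There are constants $\rho\in(0,1/4)$ and $C_2$ with the following property. Let $J,L_0,K$ be positive integers with $L_0\ge C_2J$ and $e^{L_0}\le K$. Put $L_j=\min(K,e^{L_{j-1}})$, and suppose that $L_J=K$ and $N\ge K^{A+1}$. Then there are $u,v\in\U_N$ such that $m_k(u)=m_k(v)$ for all $k\le K$, and
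\[
|V_u(t)-V_v(t)|\ge C^{-1}(\rho^J/L_0)^2\qquad\text{for some }t\le(1-\rho^J/8)N .
\]
\end{proposition}
\begin{proof}
The constants are chosen in the order $\eta,C_1,\rho,C_2$. The constants $C$ in this proof do not depend on $\rho$ or $C_2$.

\smallskip
{\it Step 1. Levels and frequencies.} Let $y_j=\rho^{J-j}/4$ for $0\le j\le J$. An integer $k\in(L_{j-1},L_j]$ is said to have level $j=j(k)$. Let $\Lambda_k$ be the power of $2$ in $[k/y_j,2k/y_j)$. If $C_2$ is large, then $L_1=e^{L_0}\ge2/y_0$, and so $L_{j-1}<\Lambda_k\le L_j^2$. In particular, a given power of $2$ occurs in at most two levels.

Number the distinct pairs $(j(k),\Lambda_k)$ by $\nu=1,2,\dots$, in order of increasing level. If the $\nu$th pair is $(j,\Lambda)$, set
\[
L_{(\nu)}=L_j,\qquad\omega_\nu=\nu L_j^A,\qquad\varphi_\nu(x)=\eta\Lambda^{1-\alpha}\ell_1(\Lambda x),
\]
where $\eta\in(0,1)$ is small. There are at most $J(\log_2L_j+3)\le L_j$ pairs of level at most $j$. Hence
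\begin{equation}\label{sep}
\nu\le L_{(\nu)},\qquad\omega_\nu\le L_{(\nu)}^{A+1}\le N,\qquad\omega_\nu-\omega_{\nu'}\ge L_{(\nu)}^A\quad(\nu>\nu').
\end{equation}

\smallskip
{\it Step 2. The sequence $u$.} We first remove from $u_0$ the frequencies near $\pm\omega_\nu$. With $\zeta(z)=N(1-e^{-z/N})$ and $L=L_{(\nu)}$, put
\[
Q_\nu(z)=\Big(\frac{\zeta(z)}{\zeta(z)+3L^{10}}\Big)^{\lceil L^3\rceil},\qquad
\hat u_1(z)=\hat u_0(z)\prod_\nu Q_\nu(z-i\omega_\nu)\,Q_\nu(z+i\omega_\nu).
\]
Since $\Re\zeta\ge0$ for $\Re z\ge0$, the product is an analytic function of $e^{-z/N}$ on the closed unit disc. So $u_1$ is a real summable sequence on $j\ge1$. On the imaginary axis $|Q_\nu|\le1$, and
\[
|Q_\nu(is)|\le3^{-L^3}\quad(|s|\le L^{10}),\qquad|1-Q_\nu(is)|\le\frac{CL^{13}}{1+|s|}\quad(|s|\le(\pi+1)N).
\]
Fourier inversion, \eqref{decay} and \eqref{sep} give
\[
|u_1(j)-u_0(j)|\le\frac CN\sum_\nu\int_{\mathbb R}\frac{L_{(\nu)}^{13}\,ds}{(1+|s|)^\alpha(1+|s-\omega_\nu|)}
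\le\frac CN\sum_\nu L_{(\nu)}^{13}\,\omega_\nu^{-\alpha/2}\le\frac C{NL_1}.
\]
Now define
\[
u(j)=u_1(j)+\frac2N\sum_\nu\varphi_\nu(j/N)\cos(\omega_\nu j/N).
\]
The sum of $(\Lambda x)^{1-\alpha}\ell_1(\Lambda x)$ over all powers $\Lambda$ of $2$ is bounded, so $\sum_\nu\varphi_\nu(x)\le C\eta x^{\alpha-1}$. Taking $\eta$ small and $C_2$ large, we get $|u(j)-u_0(j)|\le bu_0(j)/2$ for $j<N$. The values $u(j)$ with $j\ge N$ do not affect $\int w\,du^{*k}$ for any $w$ used below. We keep them in the Fourier computations and discard them at the end.

By Poisson summation,
\[
\hat u(is)=\hat u_1(is)+\sum_{\nu'}\sum_\pm\sum_{l\in\mathbb Z}\hat\varphi_{\nu'}\big(i(s\pm\omega_{\nu'}+2\pi lN)\big),
\]
where $|\hat\varphi_{\nu'}(is')|=\eta\Lambda^{-\alpha}e^{-\sqrt{|s'|/(2\Lambda)}}$ and $\Lambda$ is the scale of the pair $\nu'$. In particular $|\hat u(is)|\le C$. We claim that, with $L=L_{(\nu)}$,
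\begin{equation}\label{band}
|\hat u(is)-\hat\varphi_\nu(i(s-\omega_\nu))|\le Ce^{-L^3}\qquad\text{for }|s-\omega_\nu|\le L^{10}.
\end{equation}
Indeed, $|\hat u_1(is)|\le C3^{-L^3}$ there. Put $L_*=\max(L,L_{(\nu')})$. By \eqref{sep}, every other term of the sum has argument $|s'|\ge(1+|l|)L_*^A/2$ and scale $\Lambda\le L_*^2$. For each $\nu'$ these terms add up to at most $Ce^{-L_*^4}$. Since $L_*\ge\max(L,\nu')$, summing over $\nu'$ proves \eqref{band}.

\smallskip
{\it Step 3. One function for each moment.} Let $L_0<k\le K$ have level $j$, let $\nu$ be the number of its pair, and put $L=L_j$. Take $h$ from Lemma \ref{bi} with $\tau=\Lambda_ky_j$, and set
\[
w_k(x)=e^{-i\omega_\nu x}h(\Lambda_kx),\qquad\mu_k=(\eta\Lambda_k^{-\alpha})^k .
\]
The function $w_k$ is supported in $[y_j/2,y_j]$. Since $k>L_{j-1}\ge\log L$, we have $\Lambda_k\le\omega_\nu\le e^{(A+1)k}$. Hence, for a constant $C_1\ge1$,
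\begin{equation}\label{size}
\|w_k\|_\infty+\|w_k''\|_\infty\le C_1^k .
\end{equation}
For $m\ge1$, Fourier inversion gives
\[
\int w_k\,du^{*m}=\frac1{2\pi\Lambda_k}\int_{\mathbb R}\hat h\Big(\frac{i(\omega_\nu-s)}{\Lambda_k}\Big)\,\hat u(is)^m\,ds .
\]
If $\hat u(is)$ is replaced by $\hat\varphi_\nu(i(s-\omega_\nu))$, the right side becomes $\int h(\Lambda_kx)\varphi_\nu^{*m}(x)\,dx=\mu_k1_{\{m=k\}}$. Let $m\le L$. By \eqref{band}, the error of this replacement on $|s-\omega_\nu|\le L^{10}$ is at most $C^Le^{-L^3}$. Elsewhere $|s-\omega_\nu|/\Lambda_k\ge L^8$, and by the decay of $\hat h$ the error is at most $C^Le^{-L^4/C}$. For $m>L$ we use only \eqref{basic} and \eqref{size}. If $C_2$ is large, we obtain
\begin{equation}\label{cross}
\Big|\int w_k\,du^{*m}-\mu_k1_{\{m=k\}}\Big|\le
\begin{cases}e^{-L^2},&1\le m\le L,\\[2pt] C_1^k\,(Cy_j/m)^{\alpha m},&m>L.\end{cases}
\end{equation}

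\smallskip
{\it Step 4. The linear system.} For $L_0<m,k\le K$, define
\[
M_{mk}=(2C_1)^{m-k}\,\mu_m^{-1}\int w_k\,du^{*m}.
\]
If $m\le L=L_{j(k)}$, then $\Lambda_m\le L^2$, and for large $C_2$ \eqref{cross} gives
\[
|M_{mk}-1_{\{m=k\}}|\le(2C_1L^2/\eta)^Le^{-L^2}\le2^{-k}.
\]
If $m>L$, then $y_{j(k)}\le\rho\,y_{j(m)}$. Since $\Lambda_m\le2m/y_{j(m)}$, we get
\[
|M_{mk}|\le2^{-k}(CC_1\rho^\alpha/\eta)^m\le2^{-k}
\]
once $\rho$ is small. Thus every row of $M-I$ has absolute sum at most $1/2$, and $\|M^{-1}\|\le2$ in the maximum norm.

Let $w_0$ be a smooth function supported in $[y_0/2,y_0]$. As $y_0\le\rho\,y_{j(m)}$, the same computation gives
\[
(2C_1)^m\mu_m^{-1}\Big|\int w_0\,du^{*m}\Big|\le\|w_0\|_\infty,\qquad L_0<m\le K .
\]
So there are numbers $t_k$, linear in $w_0$ and bounded by $2\|w_0\|_\infty$, such that
\[
w=w_0+\sum_{L_0<k\le K}t_k(2C_1)^{-k}w_k
\]
satisfies $\int w\,du^{*m}=0$ for $L_0<m\le K$. Moreover $w=w_0$ on $[0,y_0]$, and by \eqref{size}, $\|w''\|_\infty\le\|w_0''\|_\infty+2\|w_0\|_\infty$.

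\smallskip
{\it Step 5. The first $L_0$ moments.} Fix a smooth function $\chi$ that is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$. Put $\delta=y_0/(2L_0+2)$, and consider
\[
w_0(x)=\delta^2\sum_{i=0}^{L_0}\beta_i\,\chi\Big(\frac{x-y_0/2}\delta-i\Big).
\]
The conditions $\int w\,du^{*m}=0$ for $1\le m\le L_0$ are $L_0$ homogeneous linear equations in $L_0+1$ unknowns. Choose a solution with all $|\beta_i|\le1$ and one $\beta_i$ equal to $1$, and replace $w$ by its real part. Then $w$ is orthogonal to $u^{*m}$ for all $m\le K$, and $\|w''\|_\infty\le C$. Since $N\delta\ge3$, the function $w$ equals $\delta^2$ at some multiple of $1/N$ in $[y_0/2,y_0]$.

Define $v$ by \eqref{D}, with $\epsilon$ a constant so small that $|D|\le bu_0/2$. Then $v\in\U_N$, and the proposition follows from \eqref{effect}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main} and Theorem \ref{second} ii), iii)]
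Let $K=\lceil\log n\rceil$, and suppose that $u,v\in\U_N$ have $m_k(u)=m_k(v)$ for $k\le K$. We have
\[
P(B_N=l)=\sum_k(-1)^{k-l}\binom kl E\binom{B_N}k .
\]
By \eqref{mom} and \eqref{basic}, the total variation distance between the two laws of $B_N$ is at most $C\sum_{k>K}2^k(C/k)^{\alpha k}$, which is below $n^{-2}$ for large $n$. So the laws of the two samples are within distance $1/n$. By Le Cam's two-point inequality, for each $t$, every estimator of the variance of $B_t$ has expected error at least $|V_u(t)-V_v(t)|/4$ under $u$ or under $v$.

For Theorem \ref{main}, apply Proposition \ref{match} with $J=\log^*n$ and $L_0=\lceil C_2J\rceil$. Its hypotheses hold for large $n$ and $N\ge(\log n)^{A+2}$. It gives $R(n,N)\ge C^{-1}(\rho^J/L_0)^2\ge e^{-CJ}$.

For iii), let $J\ge2$ be the largest integer with $\rho^J/8\ge y$, and let $L_0=\lceil\log^{(J)}K\rceil$. For large $n$, the proposition gives $R(n,N;y)\ge C^{-1}(\rho^J/L_0)^2\ge1/\log^{(J)}n$.

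For ii), take $u(j)=u_0(j)(1-bj/(2N))$, so that $u(j)-u(j+1)\ge1/(CN^2)$. Put $\delta=1/(8K+8)$ and
\[
w(x)=\delta^3\sum_{i=0}^K\beta_i\,\chi\Big(\frac{x-1/8}\delta-i\Big).
\]
Choose real $\beta_i$ with $\max_i|\beta_i|=1$ such that $\int w\,du^{*m}=0$ for $1\le m\le K$. Both $w''$ and $w'''$ are bounded. So the sequence $D$ in \eqref{D} has size at most $C\epsilon/N$ and increments at most $C\epsilon/N^2$. For a small constant $\epsilon$, the sequence $v=u+D$ is nonincreasing and lies in $\U_N$. By \eqref{effect}, $\max_t|V_u(t)-V_v(t)|\ge\delta^3/C$.
\end{proof}

\section{Discussion and conclusion}
We determined how fast the dependence behind a fractional binomial count can be learned when its power law is only approximately correct. The counts identify the dependence, but the sample size needed for accuracy $\varepsilon$ is a tower of height $\Theta(\log(1/\varepsilon))$, however small the tolerance $b$ is. The lower bounds also apply to any regression model that contains this one as the case of no covariate effect, and they remain valid if structural zeros are added to the data.

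A fitted dependence curve therefore rests on the assumptions of the model as well as on the data. Theorem \ref{second} ii) shows that a qualitative assumption already matters greatly. A nonincreasing covariance brings the sample size down to the exponential of a power of $1/\varepsilon$.

The results have several limitations. They are asymptotic, and the constants are too large to give numerical guidance at realistic sample sizes. They concern counts of bounded mean with $H>1/2$, and they do not address the numerical maximization of the three-parameter likelihood in \cite{LB}. Two questions remain open. One is where, between $N\asymp\log n/\log\log n$ and $N=(\log n)^C$, the polynomial rate breaks down. The other is whether $\log^*n(\varepsilon)/\log(1/\varepsilon)$ has a limit.

\end{document}
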